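# UNIVERSAL SEMICONSTANT REBALANCED PORTFOLIOS WITH SHARP HORIZON-FREE REGRET

Claude

*Autonomous unpublished manuscript*

We study sequential investment against a rival that restores a target portfolio on $k$ dates chosen in hindsight. Kozat and Singer bounded the logarithm of the wealth ratio over $n$ periods by about $k\ln n$. We replace $n$ by the effective horizon $T=N(1-e^{-G/N})$, where $N<n$ is proportional to $n-1$ and $G$ is the rival's log gain over the geometric index of the stocks. Since $T\le G$, the regret is at most about $k\ln(eG/k)$ for $k\le G$, whatever the numbers of periods and stocks. The portfolio needs no knowledge of $n$, $k$, or $G$, takes logarithmic time per period, and extends to transaction costs and to an unknown target. For fixed $k$, we show that the minimax wealth ratio is asymptotic to $T^k/k!$. This holds for every target when the horizon is unrestricted, and for the uniform target at every horizon. An integral test determines exactly which guarantees are possible when $G$ is unknown.

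KEY WORDS: portfolio, universal, rebalancing times, minimax regret, excess growth, transaction costs.

## 1. INTRODUCTION

We consider an investor who trades sequentially and is compared with a rival that knows in advance when to rebalance. A market of $m\ge2$ stocks is an arbitrary sequence $\boldsymbol x^n=\boldsymbol x[1],\dots,\boldsymbol x[n]$ of price relative vectors in $[0,\infty)^m$. A sequential portfolio selects a probability vector $\hat{\boldsymbol b}[t]$ from $\boldsymbol x^{t-1}$ and turns one dollar into $\hat W=\prod_{t=1}^n\hat{\boldsymbol b}^T[t]\boldsymbol x[t]$.

A semiconstant rebalanced portfolio (SCRP) is specified by a target probability vector $\boldsymbol b$ and a path $\mathcal R_{k,n}=(t_1,\dots,t_k)$, where $1=t_0<t_1<\dots<t_k<t_{k+1}=n+1$. It restores the proportions $\boldsymbol b$ at the start of each period $t_i$ and otherwise holds its shares. Its wealth and the wealth ratio are
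$$
W=\prod_{i=0}^{k}\Big(\sum_{j=1}^m b_j\prod_{t=t_i}^{t_{i+1}-1}x_j[t]\Big),\qquad R=W/\hat W,
$$
with $R=0$ if $W=0$. We call $\ln R$ the regret.

For each $\epsilon>0$, Kozat and Singer (2011, Theorems 2.1 and 2.2) construct a portfolio with
$$
\ln R\le (k+\epsilon)\ln n+k\log(1/\epsilon)+\log(1+\epsilon) \tag{1.1}
$$
for all paths, with or without transaction costs. They also give a variant with leading term $(k+(k+1)\epsilon)\ln(n/k)$. The work in period $t$ is linear in $t$.

These bounds diverge when the same prices are sampled more and more often. We instead measure the problem by what the rival gains. Put $S_j[n]=\prod_{t\le n}x_j[t]$, and define the geometric index and the rival's *premium* by
$$
I_n=\prod_{j:\,b_j>0}S_j[n]^{b_j},\qquad G=\ln(W/I_n),
$$
with $G=\infty$ if $I_n=0$. The arithmetic–geometric mean (AM–GM) inequality gives $G\ge0$. The premium depends only on the prices at the ends of the rival's $k+1$ segments. The *effective horizon* is
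$$
T_N(G)=N\big(1-e^{-G/N}\big),\qquad T_N(\infty)=N,\qquad T_\infty(G)=G. \tag{1.2}
$$
It is increasing and 1-Lipschitz in $G$, and it is at most $\min\{N,G\}$. We will show that it can replace $n$ in the regret, and we will prove matching lower bounds. A different construction is needed for this. Section 4 shows that any mixture of SCRPs with weights fixed in advance can lose almost all of $G$, whereas our regret for fixed $k$ is logarithmic in $G$.

Universal portfolios originate with Cover (1991), and SCRPs were suggested by Helmbold et al. (1998) and Blum and Kalai (1999). With $H$ the binary entropy in nats, the suitably tuned Fixed Share algorithm of Herbster and Warmuth (1998) has regret at most $(n-1)H(k/(n-1))$ against SCRPs. Other weightings of switching dates are treated by Koolen and de Rooij (2013). Huang et al. (2015) study selective rebalancing under commissions, and Zhang et al. (2026) give horizon-dependent bounds against arbitrary portfolio sequences. The Variable Share algorithm of Herbster and Warmuth (1998) replaces the horizon by the comparator's cumulative loss, but requires bounded losses.

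The closest earlier work is Koolen and de Rooij (2010). For two assets, they bound the cost of switching by the sizes of price moves rather than by time, so the idea of a horizon-free bound is theirs. Related guarantees for one risky asset appear in El-Yaniv et al. (2001), Dawid et al. (2011), and Koolen and Vovk (2014). The last two characterize the attainable guarantees, as our integral test does for SCRPs. Our contributions are the bound in terms of $G$ for any number of stocks, the interpolation (1.2), the sharp constants, and the extensions to costs and unknown targets.

Several tools are borrowed. Floors on weights were used by Herbster and Warmuth (2001), and Robinson and Herbster (2021) noted their advantage under transaction costs. Mixing over a grid of rates is standard (Monteleoni and Jaakkola 2003). The premium is the cumulative excess growth of stochastic portfolio theory, sampled on the rival's dates (Fernholz 2002; Pal and Wong 2013). Our lower bound adapts the summation over extreme markets of Ordentlich and Cover (1998).

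## 2. SEMICONSTANT REBALANCED PORTFOLIOS

Until Theorem 2.5, the target is given, and we discard the stocks with $b_j=0$, assuming that at least two remain. Write
$$
q_+=1-\min_jb_j,\qquad q_-=1-\max_jb_j,\qquad N_\pm=q_\pm(n-1).
$$

**THEOREM 2.1.** *For every $\epsilon\in(0,1]$ there is a sequential portfolio, depending only on $\boldsymbol b$ and $\epsilon$ and using $O(m\epsilon^{-1}\ln(2t/\epsilon))$ operations in period $t$, with the following property. For every market, every $n\ge2$, every path $\mathcal R_{k,n}$, and every $\alpha\in(0,1]$,*
$$
\ln R\le k\ln\frac1\alpha+(n-1)\ln\Big(1+\frac{\alpha T}{n-1}\Big)+\epsilon k+2\ln\Big(3+\ln\frac1\alpha\Big)+\ln\frac6\epsilon, \tag{2.1}
$$
*where $T=T_{N_+}(G)$. In particular, if $1\le k\le T$, then*
$$
\ln R\le k\ln\frac{eT}{k}+\epsilon k+2\ln\Big(3+\ln\frac Tk\Big)+\ln\frac6\epsilon. \tag{2.2}
$$
*Moreover, $\ln R\le T+\ln(11/\epsilon)$ for all $k$, and $R\le6$ for $k=0$.*

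The theorem applies in particular to the best path with $k$ rebalancings, and it allows zero price relatives. Both (2.1) and (2.2) remain valid when $T$ is replaced by a larger number. The crude choice $n-1$ already removes the terms of order $\epsilon\ln n$ from the bounds of Kozat and Singer. With that choice and $\alpha=k/(n-1-k)\le1$, the first two terms of (2.1) equal the tuned Fixed Share bound. The choice $G$ gives a bound free of both $n$ and $m$.

We now add commissions. Selling a dollar of stock yields $1-c_{\rm sell}>0$, and buying a dollar of stock costs $1+c_{\rm buy}$. Let $\kappa=(1+c_{\rm buy})/(1-c_{\rm sell})\ge1$. The initial purchase costs both parties the same factor and is ignored. Let $W^c$ be the SCRP's wealth after commissions, and let $R^c$ be the ratio of the two net wealths. Put $G^c=\max\{0,\ln(W^c/I_n)\}$, with $G^c=\infty$ if $I_n=0$.

**THEOREM 2.2.** *For every $\epsilon\in(0,1]$ there is a sequential portfolio, depending only on $\boldsymbol b$, $\epsilon$, and $\kappa$ and using $O(m\ln(m)\,\epsilon^{-1}\ln(2t/\epsilon))$ operations in period $t$, such that $R^c$ satisfies (2.1) for all markets and paths*

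*(a) with $T=n-1$, for all $\alpha\in(0,1]$;*

*(b) with $T=\kappa T_{N_+}(G^c)$, for all $\alpha\in(0,1/\kappa]$.*

*In particular, $R^c$ satisfies (2.2) with the latter $T$ whenever $1\le k\le T_{N_+}(G^c)$. Also, $\ln R^c\le G^c+\ln6$ for all $k$.*

Commissions thus add at most $k\ln\kappa\approx k(c_{\rm buy}+c_{\rm sell})$ to the leading term.

We next turn to optimality, without commissions. Let $k\ge1$, $n\in\{2,3,\dots,\infty\}$, and $\Gamma\in(0,\infty]$, with $n$ and $\Gamma$ not both infinite. Consider the numbers $V$ such that some sequential portfolio, knowing $k$, $n$, and $\Gamma$, guarantees $R\le V$ at all finite times $t\le n$ against all paths with at most $k$ rebalancings and premium at most $\Gamma$. Their infimum is the minimax ratio $V_k(n,\Gamma)$.

**THEOREM 2.3.** *Let $T_\pm=T_{N_\pm}(\Gamma)$. Then*
$$
V_k(n,\Gamma)\le\sum_{r=0}^k\frac{T_+^r}{r!}, \tag{2.3}
$$
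*and, if $T_-\ge25k$,*
$$
V_k(n,\Gamma)\ge\frac1{k!}\Big(T_--5k\ln\frac{T_-}{k}\Big)^k. \tag{2.4}
$$
*If $n=\infty$ or $\boldsymbol b$ is uniform, then $T_+=T_-=T$. In these cases, for all $k\ge1$ and $T\ge25$,*
$$
\tfrac1{25}\,k\ln(1+T/k)\le\ln V_k(n,\Gamma)\le2k\ln(1+T/k). \tag{2.5}
$$

In the two cases named, (2.3) and (2.4) give
$$
V_k(n,\Gamma)=(1+o(1))\,T^k/k!\qquad\text{as }T\to\infty\text{ with }k^2\ln T=o(T).
$$
They also give $\ln V_k=\ln(T^k/k!)+o(k)$ whenever $T/k\to\infty$. The error terms are uniform in $m$ and $\boldsymbol b$. Hence both the function (1.2) and the constant $e$ in (2.2) are sharp. In the remaining cases, $T_+/T_-\le q_+/q_-$.

The next result gives the price of not knowing the premium.

**THEOREM 2.4.** *Fix $\boldsymbol b$ and $k\ge1$, and let $F:[0,\infty)\to[1,\infty)$ be nondecreasing. There exist a sequential portfolio and a constant $C$ with $R\le CF(G)$, for all $n$, all markets with $I_n>0$, and all paths with at most $k$ rebalancings, if and only if*
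$$
\int_1^\infty\frac{g^{k-1}}{F(g)}\,dg<\infty. \tag{2.6}
$$

Thus no portfolio has regret $k\ln G+\ln\ln G+O(1)$ as $G\to\infty$, whereas (2.2) gives $k\ln G+2\ln\ln G+O(1)$.

Finally, the target may also be chosen in hindsight. In the next theorem the investor pays commissions and the rival does not. The case $\kappa=1$ is the frictionless problem.

**THEOREM 2.5.** *For every $\epsilon\in(0,1]$ there is a sequential portfolio, depending only on $m$, $\epsilon$, and $\kappa$ and using $O\big(m(2+\epsilon^{-1}\ln(\kappa mt^2/\epsilon))^m\big)$ operations in period $t$, whose net wealth $\hat W$ satisfies*
$$
\ln\frac W{\hat W}\le k\ln\frac1\alpha+\kappa\alpha T_{n-1}(G)+\epsilon k+\ln(3m)+\sum_{j=1}^m\Lambda_j
$$
*for all markets, all $n\ge2$, all probability vectors $\boldsymbol b$, all paths, and all $\alpha\in(0,1/\kappa]$. Here $\Lambda_j=\ln\frac2\epsilon+2\ln\big(3+\ln\frac1{\alpha b_j}\big)$ if $\alpha b_j>\epsilon/(\kappa mn^2)$, and $\Lambda_j=\ln2$ otherwise.*

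For $1\le k\le T=T_{n-1}(G)$, the choice $\alpha=k/(\kappa T)$ gives the leading term $k\ln(e\kappa T/k)$. For fixed $\epsilon$ and $\kappa$, the unknown target costs $O(m\ln\ln(mn))$, uniformly in $\boldsymbol b$.

## 3. PROOF AND CONSTRUCTION OF THE PORTFOLIOS

We write $|\boldsymbol u|=\sum_ju_j$ and use $\odot$ for the entrywise product. Inequalities between vectors are entrywise. If a trade leaves a surplus, the surplus stays invested on the side, which can only increase wealth. We may assume that the rival's final wealth is positive.

*Proof of Theorem 2.1.* We construct a subsidized account that keeps up with every SCRP, and then bound the subsidy by the account's own premium.

*Step 1: the account.* Fix $\alpha\in[0,1]$. For $t\ge2$, let $\gamma_t=\epsilon/(t(t-1))$ and $\alpha[t]=\max\{\alpha,\gamma_t\}\le1$. Note that $\sum_{t\ge2}\gamma_t=\epsilon$. Define
$$
\boldsymbol u[1]=\boldsymbol b,\qquad \boldsymbol y[t]=\boldsymbol u[t]\odot\boldsymbol x[t],\qquad u_j[t]=\max\big\{y_j[t-1],\ \alpha[t]\,b_j\,|\boldsymbol y[t-1]|\big\}. \tag{3.1}
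$$
The relative subsidy is $s_t=(|\boldsymbol u[t]|-|\boldsymbol y[t-1]|)/|\boldsymbol y[t-1]|$, taken to be $0$ if $\boldsymbol y[t-1]=\boldsymbol 0$. Holding $\boldsymbol u[t]/\prod_{r=2}^t(1+s_r)$ in period $t$ is sequential and self-financing. With $U=|\boldsymbol y[n]|$, it yields the wealth
$$
W_\alpha=U\Big/\prod_{t=2}^n(1+s_t). \tag{3.2}
$$

If an SCRP holds $\boldsymbol v$ after $r$ rebalancings, then the subsidized holdings are at least $\alpha^r\boldsymbol v$. Indeed, price moves and subsidies preserve this inequality. At the next rebalancing, (3.1) gives holdings at least $\alpha^{r+1}|\boldsymbol v|\boldsymbol b$. Hence, with $0^0=1$,
$$
U\ge\alpha^kW. \tag{3.3}
$$

*Step 2: the subsidy.* Let $A_t=\{j:u_j[t]>y_j[t-1]\}$. Put $\ell_j[t]=\ln(u_j[t]/y_j[t-1])\in(0,\infty]$ for $j\in A_t$, and $\ell_j[t]=0$ otherwise. Then
$$
s_t=\alpha[t]\sigma_t,\qquad \sigma_t=\sum_{j\in A_t}b_j\big(1-e^{-\ell_j[t]}\big).
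$$
The inequality $y_j<b_j|\boldsymbol y|$ cannot hold for all $j$, so $\sum_{j\in A_t}b_j\le q_+$.

Suppose $I_n>0$, and set $g=\ln(U/I_n)$. Since $y_j[n]=b_jS_j[n]\exp(\sum_t\ell_j[t])$, AM–GM gives
$$
L:=\sum_{t=2}^n\sum_jb_j\ell_j[t]\le g. \tag{3.4}
$$
Apply Jensen's inequality to $\ell\mapsto1-e^{-\ell}$, with weight $b_j/N_+$ on $\ell_j[t]$ for each $t$ and $j\in A_t$, and the remaining weight on $0$. This gives
$$
\sum_{t=2}^n\sigma_t\le T_{N_+}(L)\le T_{N_+}(g). \tag{3.5}
$$
If $I_n=0$, set $g=\infty$. The outer inequality in (3.5) then follows from $\sigma_t\le q_+$.

Next, $\ln(1+s_t)\le\gamma_t+\ln(1+\alpha\sigma_t)$. By concavity of the logarithm,
$$
\sum_{t=2}^n\ln(1+s_t)\le\epsilon+\Phi_\alpha(g),\qquad \Phi_\alpha(g)=(n-1)\ln\Big(1+\frac{\alpha T_{N_+}(g)}{n-1}\Big). \tag{3.6}
$$

*Step 3: passing to the rival's premium.* By (3.2) and (3.6),
$$
\ln(W/W_\alpha)\le\ln(W/U)+\Phi_\alpha(g)+\epsilon.
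$$
The function $\Phi_\alpha$ is nondecreasing and 1-Lipschitz. If $g\le G$, we apply (3.3). If $g>G$, both are finite, and the right side equals $G-g+\Phi_\alpha(g)+\epsilon\le\Phi_\alpha(G)+\epsilon$. In both cases,
$$
\ln(W/W_\alpha)\le k\ln(1/\alpha)+\Phi_\alpha(G)+\epsilon. \tag{3.7}
$$
For $\alpha=k=0$, the bound reads $\ln(W/W_0)\le\epsilon$.

*Step 4: the unknown rate.* For $i\ge0$, invest
$$
\pi_i=\frac{\epsilon}{2(1+i\epsilon)(1+(i+1)\epsilon)}
$$
in the account with rate $\alpha_i=e^{-i\epsilon}$. These weights telescope to $1/2$. Invest the other half in the account with rate $0$.

Given $\alpha\in(0,1]$, take $i=\lceil\epsilon^{-1}\ln(1/\alpha)\rceil$. Then
$$
e^{-\epsilon}\alpha\le\alpha_i\le\alpha,\qquad \ln\frac1{\pi_i}\le\ln\frac2\epsilon+2\ln\Big(3+\ln\frac1\alpha\Big). \tag{3.8}
$$
Since $\hat W\ge\pi_iW_{\alpha_i}$ and $2e^\epsilon<6$, (3.7) gives (2.1). Taking $\alpha=k/T$ and using $\ln(1+z)\le z$ gives (2.2). The account with rate $1$ gives $\ln R\le T+\ln(4e/\epsilon)$. The account with rate $0$ gives $R\le2e$ when $k=0$.

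Up to period $t$, all accounts with $\alpha_i\le\gamma_t$ have used the floors $\gamma_2,\dots,\gamma_t$. Per dollar invested, they coincide with the account of rate $0$, so they can be stored as one pool. There are at most $1+\epsilon^{-1}\ln(t^2/\epsilon)$ other accounts, and each takes $O(m)$ operations. □

*Proof of Theorem 2.2.* Let $f(\boldsymbol d)=\sum_j\max\{\kappa d_j,d_j\}$. A trade from $\boldsymbol h$ to $\boldsymbol h'$ is affordable exactly when $f(\boldsymbol h'-\boldsymbol h)\le0$. The function $f$ is subadditive and positively homogeneous. Therefore the affordable trades of several accounts can be netted into one affordable trade, as in Blum and Kalai (1999).

Rebalancing turns $\boldsymbol h$ into $\rho(\boldsymbol h)\boldsymbol b$, where $\rho(\boldsymbol h)$ is the unique root of $f(\rho\boldsymbol b-\boldsymbol h)=0$. The function $\rho$ is positively homogeneous. It is nondecreasing because $f$ is increasing in each coordinate. Also $\rho(\boldsymbol h)\le|\boldsymbol h|$, because $f(\boldsymbol d)\ge\sum_jd_j$. Sorting the numbers $h_j/b_j$ finds the root in $O(m\ln m)$ operations.

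In (3.1), replace $|\boldsymbol y[t-1]|$ by $\rho(\boldsymbol y[t-1])$. Abbreviate $\boldsymbol u=\boldsymbol u[t]$, $\boldsymbol y=\boldsymbol y[t-1]$, and $\rho=\rho(\boldsymbol y)$, and now set $s_t=\kappa(|\boldsymbol u|-|\boldsymbol y|)/|\boldsymbol y|$. The trade from $\boldsymbol y$ to $\boldsymbol u/(1+s_t)$ is affordable, since
$$
f(\boldsymbol u-(1+s_t)\boldsymbol y)\le f(\boldsymbol u-\boldsymbol y)+f(-s_t\boldsymbol y)=\kappa(|\boldsymbol u|-|\boldsymbol y|)-s_t|\boldsymbol y|=0. \tag{3.9}
$$
Thus the wealth (3.2) is attained after commissions. The induction of Step 1 gives $U\ge\alpha^kW^c$, by the monotonicity and homogeneity of $\rho$.

We have two bounds on the subsidy. First, $\alpha[t]\le1$ and the definition of $\rho$ give
$$
s_t|\boldsymbol y|=\kappa\sum_j(\alpha[t]b_j\rho-y_j)^+\le\alpha[t]\,\kappa\sum_j(b_j\rho-y_j)^+=\alpha[t]\sum_j(y_j-b_j\rho)^+ .
$$
Hence $s_t\le\alpha[t]$, and $\sum_t\ln(1+s_t)\le\epsilon+(n-1)\ln(1+\alpha)$. Step 4 now proves (a).

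Second, $\rho\le|\boldsymbol y|$ gives $s_t\le\kappa\alpha[t]\sigma_t$, and (3.5) holds with the same proof. Use the first bound when $\alpha[t]=\gamma_t$ and the second otherwise. This yields
$$
\sum_t\ln(1+s_t)\le\epsilon+\Phi_{\kappa\alpha}(g).
$$
If $\kappa\alpha\le1$, then $\Phi_{\kappa\alpha}$ is 1-Lipschitz. Step 3 applies with $G^c$, because $\ln(W^c/U)\le G^c-g$ when $I_n>0$. Step 4 rounds $\alpha$ downward and so proves (b).

Finally, the account of rate $0$ has $U\ge\sum_jb_jS_j[n]\ge I_n$, and hence wealth at least $e^{-\epsilon}I_n$. This proves the last assertion. □

Figure 3.1 summarizes both constructions.

```
pool = b;  J = 0                  % holdings per dollar initially invested
for t = 1, 2, ...
    if t >= 2
        gamma = eps / (t(t-1))
        while exp(-J*eps) > gamma:  h[J] = pool;  J = J + 1
        for (v,a) = (pool, gamma) and (h[i], exp(-i*eps)), i < J, with v nonzero
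            u_j = max(v_j, a * b_j * rho(v)),  j = 1,...,m
            v   = u / (1 + kappa * (|u| - |v|) / |v|)
    hold  sum_{i<J} pi_i * h[i] + (1 - sum_{i<J} pi_i) * pool
    observe x[t];  multiply pool and each h[i] entrywise by x[t]
```

FIGURE 3.1. The portfolios of Theorems 2.1 and 2.2. Without commissions, $\kappa=1$ and $\rho(\boldsymbol v)=|\boldsymbol v|$.

*Proof of Theorem 2.3.*

*The upper bound.* Write $T=T_+$. We first choose $\theta,\lambda\ge0$ such that
$$
\sum_{j\in A}b_j(1-e^{-\ell_j})\le\theta+\lambda\sum_{j\in A}b_j\ell_j \tag{3.10}
$$
for every proper subset $A$ of the stocks and all $\ell_j\ge0$.

- If $n$ and $\Gamma$ are finite, put $z=\Gamma/N_+$, $\lambda=e^{-z}$, and $\theta=q_+(1-\lambda-\lambda z)$. The tangent to $1-e^{-\ell}$ at $z$ gives (3.10), and $(n-1)\theta+\lambda\Gamma=T$.
- If $n=\infty$, take $\theta=0$ and $\lambda=1$.
- If $\Gamma=\infty$, take $\theta=q_+$ and omit all terms containing $\lambda$.

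When $\Gamma<\infty$, nothing is required after a zero price relative, so in that case we assume positive prices.

We use subsidized accounts $\boldsymbol u^{(0)},\dots,\boldsymbol u^{(k)}$, all starting at $\boldsymbol b$. At the start of period $t\ge2$, let $\boldsymbol y^{(r)}$ be the holdings carried over. Set $\boldsymbol u^{(0)}=\boldsymbol y^{(0)}$ and, for $r\ge1$,
$$
u_j^{(r)}=\max\big\{y_j^{(r)},\ \xi b_j|\boldsymbol y^{(r-1)}|\big\},\qquad L_r=\sum_jb_j\ln\frac{u_j^{(r)}}{b_jS_j[t-1]} .
$$
Here $\xi$ is the largest number in $[0,1]$ that keeps $L_k\le\Gamma$, and $\xi=1$ if $\Gamma=\infty$. Such a number exists, because $L_k$ starts at $0$, is continuous in $\xi$, and is unchanged when $\xi=0$.

By induction, $\boldsymbol u^{(0)}\le\dots\le\boldsymbol u^{(k)}$. The clocks $C_r=\theta(t-1)+\lambda L_r$ therefore satisfy $0\le C_1\le\dots\le C_k\le T$. They start at $0$ and never decrease. Since $|\boldsymbol y^{(r-1)}|\le|\boldsymbol y^{(r)}|$, an update never subsidizes every stock of an account. With primes denoting values after the update, (3.10) gives
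$$
|\boldsymbol u^{(r)}|\le|\boldsymbol y^{(r)}|+(C_r'-C_r)\,|\boldsymbol y^{(r-1)}| . \tag{3.11}
$$

Put $\omega_k=1$. For $r<k$, let $\omega_r$ be the volume of
$$
P_r=\{(z_{r+1},\dots,z_k):\ z_{r+1}\le\dots\le z_k\le T,\ \ z_i\ge C_i\text{ for all }i>r\}.
$$
Because the clocks are ordered, $P_r$ contains the two disjoint sets $P_r'$ and $[C_{r+1},C_{r+1}')\times P_{r+1}'$. The last factor is omitted when $r=k-1$. Hence
$$
\omega_r\ge\omega_r'+(C_{r+1}'-C_{r+1})\,\omega_{r+1}'.
$$
Together with (3.11), this gives $\sum_r\omega_r'|\boldsymbol u^{(r)}|\le\sum_r\omega_r|\boldsymbol y^{(r)}|$. Holding $\omega_r$ units of account $r$, for all $r$, therefore needs no subsidy. Initially $\omega_r=T^{k-r}/(k-r)!$, so the required capital is the right side of (2.3).

This strategy always holds one unit of account $k$. It remains to check that this account is worth at least $W$.

- If $\xi=1$ in all periods so far, induction shows that account $r$ dominates every SCRP with at most $r$ rebalancings so far.
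- Otherwise $L_k=\Gamma$ from the first period with $\xi<1$ onward. By AM–GM, account $k$ is then worth at least $e^\Gamma I_t\ge W$ at the end of period $t$.

This proves (2.3).

*A family of markets.* Fix $\tau\in(0,q_-)$ and $1\ge\eta_1\ge\eta_2\ge\dots>0$. Put $d_j=\tau/(1-b_j)\in(0,1)$. A word $w=(j_1,\dots,j_t)$ names a leading stock for each period. The leader has price relative $1$, and all other stocks share the price relative in the table below. The weight $\mu(w)$ is the product of the listed factors.

| Period $r$ | Price relative of the other stocks | Factor |
|---|---|---|
| $r=1$ | $\eta_1b_{j_1}$ | $1/(1+\eta_1)$ |
| $j_r\ne j_{r-1}$ | $\eta_rb_{j_r}$ | $d_{j_{r-1}}/(1+\eta_r)$ |
| $j_r=j_{r-1}$ | $1-d_{j_r}$ | $1/(1+\tau\eta_r)$ |

For each stock, the sum over the next leader of the factor times that stock's price relative is at most $1$. This is immediate in period 1. In a later period with previous leader $j$, the sum for stock $j$ is
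$$
\frac1{1+\tau\eta_r}+\frac{\tau\eta_r}{1+\eta_r}\le1.
$$
For any other stock it is at most $(1-d_j)+d_j(1+\eta_r)/(1+\eta_r)=1$. Thus every sequential portfolio satisfies $\sum_i\mu(wi)\hat W(wi)\le\mu(w)\hat W(w)$. For any finite set of words, none a prefix of another, it follows that
$$
\sum_w\mu(w)\hat W(w)\le1. \tag{3.12}
$$

Take the words of length $t\le n$ with exactly $k$ changes of leader, the last of them in period $t$. None is a prefix of another. Let the rival rebalance at the changes.

Consider a segment that starts in period $r$, has leader $i$, and lasts $s+1$ periods. The rival earns $b_i+(1-b_i)\zeta$ on it, where $\zeta=\eta_rb_i(1-d_i)^s$. This lies between $b_i$ and $b_i(1+\eta_r)$. The segment's contribution to the premium is
$$
\ln\big(b_i+(1-b_i)\zeta\big)-(1-b_i)\ln\zeta\le\ln(1+1/\eta_r)+sa,\qquad a=-q_-\ln(1-\tau/q_-),
$$
because $-q\ln(1-\tau/q)$ decreases in $q$. Hence
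$$
G\le g_t:=(t-1)a+(k+1)\ln(1+1/\eta_t).
$$

For each $t$ there are $\binom{t-2}{k-1}$ choices of change dates. Fix one and sum over the leaders, using $\sum_ib_i=1$ and $\sum_{i\ne j}d_jb_i=\tau$. This gives
$$
\sum\mu(w)W\ge\tau^ke^{-E},\qquad E=(k+1)\eta_1+\tau\sum_{r=2}^n\eta_r.
$$
If a portfolio has $R\le F(G)$ on these markets, with $F$ nondecreasing, then (3.12) yields
$$
\sum_{t=k+1}^n\binom{t-2}{k-1}\frac{\tau^k}{F(g_t)}\le e^{E}. \tag{3.13}
$$

*The lower bound.* Let $n$ be finite, write $T=T_-$, and assume only that $z=T/k\ge21$. Choose
$$
\eta_r=z^{-2},\qquad B=(k+1)\ln(1+z^2),\qquad \tau=\frac{T-B}{n-1}.
$$
For $z\ge21$ we have
$$
B+3k\le k\big(2\ln(1+z^2)+3\big)\le5k\ln z<T.
$$
As $T\le N_-$, this shows $0<\tau<q_-$. Also $T_{N_-}((n-1)a)=T-B$. Since $T_{N_-}$ is increasing and 1-Lipschitz, $(n-1)a+B\le\Gamma$. All our rivals therefore have premium at most $\Gamma$.

Apply (3.13) with constant $F$. Here $E\le2T/z^2=2k/z$ and $n-1\ge T$, so
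$$
V_k(n,\Gamma)\ge\binom{n-1}{k}\tau^ke^{-2k/z}\ge\frac{(T-B)^k}{k!}\Big(1-\frac1z\Big)^k\Big(1-\frac2z\Big)^k\ge\frac{(T-B-3k)^k}{k!}.
$$
This proves (2.4) for finite $n$. For $n=\infty$, use $V_k(\infty,\Gamma)\ge V_k(n,\Gamma)$ and let $n\to\infty$.

*Proof of (2.5).* The sum in (2.3) is at most $(eT/k)^k$ if $k\le T$, and at most $e^T$ otherwise. This gives the upper bound.

If $z=T/k\ge25$, then $z-5\ln z\ge z/3$. With $k!\le k^k$, (2.4) gives $\ln V_k\ge k\ln(z/3)\ge\frac k2\ln(1+z)$. If $25\le T<25k$, apply the first of these inequalities with $k'=\lfloor T/25\rfloor\ge T/50$. Then $\ln V_k\ge\ln V_{k'}\ge2k'\ge T/25$, and $T\ge k\ln(1+T/k)$. □

*Proof of Theorem 2.4.* Suppose $R\le CF(G)$. Apply (3.13) to $CF$ with $\tau=q_-/2$ and $\eta_r=r^{-2}$. Then $E$ is bounded in $n$, and $g_t\le Kt$ for a constant $K$. Hence $\sum_tt^{k-1}/F(Kt)<\infty$. On $[Kt,K(t+1)]$, the integrand in (2.6) is at most $(2Kt)^{k-1}/F(Kt)$, so (2.6) holds.

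Conversely, (2.6) and the monotonicity of $F$ give $Z=\sum_{i\ge0}2^{ik}/F(2^i)<\infty$. Invest $2^{ik}/(ZF(2^i))$ in the portfolio constructed for (2.3) with $n=\infty$ and $\Gamma=2^{i+1}$. That portfolio has ratio at most $e\Gamma^k$ when $G\le\Gamma$. The combination therefore satisfies
$$
R\le e2^kZF(2^i)\qquad\text{whenever }G\le2^{i+1}.
$$
Choose $i$ with $2^i\le G<2^{i+1}$, or $i=0$ if $G<1$. Then $R\le e2^kZF(1)F(G)$. □

*Proof of Theorem 2.5.* Open an account for each vector $\boldsymbol\beta\in\{0,\alpha_0,\alpha_1,\dots\}^m$. Its capital is the product of the weights that Step 4 assigns to its entries. It starts at $\boldsymbol u[1]=(1/m,\dots,1/m)$ and uses the update
$$
u_j[t]=\max\Big\{y_j[t-1],\ \max\Big(\beta_j,\frac{\gamma_t}{\kappa m}\Big)|\boldsymbol y[t-1]|\Big\}.
$$
Define $s_t$ as in the proof of Theorem 2.2. By (3.9), the wealth (3.2) is attained after commissions.

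Fix $\boldsymbol b$, $\alpha$, and $n$. If $\alpha b_j>\epsilon/(\kappa mn^2)$, round $\alpha b_j$ down to a grid point $\beta_j$ as in (3.8). Otherwise take $\beta_j=0$. This account has capital at least $\exp(-\sum_j\Lambda_j)$. Up to time $n$, its floor for stock $j$ is at least the fraction $e^{-\epsilon}\alpha b_j$ of its value. As $m\boldsymbol u[1]\ge\boldsymbol b$, Step 1 gives $mU\ge(e^{-\epsilon}\alpha)^kW$.

Since $\beta_j\le\alpha b_j$, we have $s_t\le\gamma_t+\kappa\alpha\sigma_t$. AM–GM on the support of $\boldsymbol b$ gives (3.4) with $g=\ln(mU/I_n)$. Using $\sum_{j\in A_t}b_j\le1$ in Step 2 gives $\sum_t\sigma_t\le T_{n-1}(g)$, also when $I_n=0$ and $g=\infty$. Per dollar invested, the account's regret is thus at most
$$
\ln m+\ln\frac{W}{mU}+\kappa\alpha T_{n-1}(g)+\epsilon.
$$
Because $\kappa\alpha\le1$, the two cases of Step 3 bound this by
$$
\ln m+k\ln(1/\alpha)+\epsilon k+\kappa\alpha T_{n-1}(G)+\epsilon.
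$$
Adding $\sum_j\Lambda_j$ and using $e^\epsilon<3$ proves the inequality. Pooling the values $\beta_j\le\gamma_t/(\kappa m)$ in each coordinate, as in Step 4, gives the complexity. □

## 4. EXAMPLES

We give two analytic illustrations and report no experiments on market data. Both use $\boldsymbol b=(1/2,1/2)$ and no commissions.

First take $k=2$ and $n=5501$, or about 22 years of daily trading. By (2.4), any bound on $R$ stated in terms of $n$ and $k$ alone must exceed $3.5\times10^6$. Against rivals that beat the index by a factor of at most $e^5\approx148$, (2.3) gives $R\le18.5$, at every sampling frequency.

The second example shows that Theorem 2.1 cannot be obtained by choosing better weights for the rebalancing paths. Consider any portfolio whose wealth at each horizon is an average of SCRP wealths under weights that do not depend on prices. This includes Fixed Share and the portfolios of Kozat and Singer (2011).

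Fix $D>0$, an even integer $K$, and $n=K^M$. At level $l=0,\dots,M$, divide the periods into $K^l$ equal blocks. Each block of level $l<M$ has $K$ children, and it defines the following market. Stock 1 is constant. The log price of stock 2 falls linearly by $D$ over the first half of the block, recovers linearly over the second half, and is otherwise constant.

Here $I_n=1$, and an SCRP earns $\prod_i\cosh(\Delta_i/2)$, where $\Delta_i$ is the log price change on its $i$th segment. Since $\sum_i|\Delta_i|\le2D$, there are three cases.

- If the path has no date in the block, it earns $1$.
- If it has a date in every child, then $|\Delta_i|\le4D/K$. It earns at most $\exp(\sum_i\Delta_i^2/8)\le e^{D^2/K}$.
- Otherwise, it earns at most $e^D$.

Draw a path according to the weights. Let $p_l$ be the probability that a uniformly chosen block of level $l$ contains one of its dates. For some $l<M$ we have $p_l-p_{l+1}\le1/M$. At that level, the third case has probability at most $K(p_l-p_{l+1})\le K/M$. So on the market of some block, the mixture earns at most
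$$
e^{D^2/K}+e^DK/M.
$$
This is arbitrarily close to $1$ if $K$ and then $M$ are taken large.

One rebalancing at the middle of the block earns $e^G=\cosh^2(D/2)$. The mixture's regret with $k=1$ is therefore at least $G-o(1)$. On the same markets, the portfolio of Theorem 2.1 has regret at most $\ln G+2\ln\ln G+O(1)$ as $D\to\infty$.

## 5. CONCLUSION

The cost of competing with $k$ rebalancing dates chosen in hindsight is governed by the effective horizon (1.2), which never exceeds the rival's premium. A portfolio that keeps a floor under each holding attains the leading term $k\ln(eT/k)$ in logarithmic time per period. The method also covers commissions and unknown targets. The minimax ratio is asymptotic to $T^k/k!$ for every target at unrestricted horizon and for the uniform target at every horizon.

We have not determined the sharp constant for a nonuniform target at finite horizon, or under commissions. The running time in Theorem 2.5 is exponential in the number of stocks.
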